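# All-but-the-Top without Isotropy: Sharp PMI Laws for Word Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The RAND-WALK model predicts that the pointwise mutual information (PMI) of two words is the inner product of their vectors divided by the dimension $d$. Mu and Viswanath extended this law to vectors that are isotropic apart from a mean and a few weak directions. We remove isotropy altogether. For vectors of norm $O(\sqrt d)$, the law holds *if and only if* the top eigenvalue of their second moment matrix is $o(d)$. Even when it fails, a form of it holds for *every* such vocabulary. After $D$ directions are nulled, the PMI equals the scaled inner product of the processed vectors plus an explicit kernel of the nulled coordinates, up to $O(1/D)$. This rate is optimal, while nulling principal components gives only $\Theta(1/\sqrt D)$ in the worst case. For vectors of norm $\kappa\sqrt d$, the number of directions that must be nulled has a sharp threshold at $e^{(3/2+o(1))\kappa^2}$.

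## 1 Introduction

Many word embedding algorithms can be read as factorizations of a PMI matrix. Arora et al. (2016) explained this with a generative model, RAND-WALK, in which isotropic word vectors $v(w)\in\mathbb R^d$ satisfy
$$\mathrm{PMI}(w,w')\approx v(w)\cdot v(w')/d. \tag{1}$$

Mu and Viswanath (2018) found that trained vectors have a common mean and a few dominating directions, and proposed to remove both. Their Theorem A.1 asserts (1), in the limit of a large vocabulary, when
$$v(w)=\mu+\sum_{i=1}^D\alpha_i(w)\hat u_i+\tilde v(w),\qquad |\alpha_i(w)|\le A,\quad DA^2=o(d). \tag{2}$$
Here $\mu$ is bounded, the $\hat u_i$ are orthonormal, and the empirical law of $\tilde v$ tends to a rotation invariant density. This paper treats arbitrary finite sets of vectors.

**Observation.** For any set of vectors, the failure of (1) is governed by the gradient of the log-partition function. This gradient has two useful properties:

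- Its second moment matrix is essentially the covariance between the vectors of *co-occurring* words.
- The *square roots* of the eigenvalues of this matrix have a sum bounded independently of the dimension and the vocabulary size.

**Implication.** Anisotropy can affect the PMI appreciably in only a few directions, and co-occurrence statistics identify them. The partition function need not concentrate.

**Results.** We prove three theorems, each with a lower bound.

- *The law (1).* We give a necessary and sufficient condition for it. After centering, we determine the order of the error (Theorem 2.1).
- *All-but-the-top.* We decompose the PMI of every vocabulary with error $O(1/D)$ (Theorem 2.2). No choice of $D$ directions does better, and PCA does quadratically worse (Theorem 3.1).
- *Long vectors.* We find the exact exponent, $3/2$, at which each of these laws breaks down as the norms grow (Theorems 2.3 and 3.1).

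**Related Work.** Arora et al. (2016) and Mu and Viswanath (2018) derive (1) from concentration of the partition function. Khalife et al. (2021) prove this concentration for a wider class of symmetric priors, and show that the error in (1) cannot be exactly zero. Lu et al. (2023) allow Gaussian vectors that are correlated across the $n$ words, with error $O(\sqrt{\log n/d})$.

The closest result for deterministic vectors is Theorem 3.4 of Xu et al. (2023); see also Cai et al. (2024). Xu et al. center at the frequency-weighted mean and use a Taylor expansion. Their error is of fourth order in their bound on $\|v(w)\|/\sqrt d$, so it is small only when that bound is small. We treat the original scale $\|v(w)\|\asymp\sqrt d$, and larger ones.

Several ingredients come from elsewhere. Frequency-weighted centering was advocated by Naito et al. (2021) and Yokoi et al. (2024). The normalization identity behind the lower bounds in Theorem 2.1 describes the "PMI surface" of Allen et al. (2019). Choosing directions from the second moment of a gradient is the active subspace method (Constantine et al., 2014). Appendix D uses the auxiliary variable of slice sampling (Neal, 2003), and the example in Appendix E.3 is a random energy model (Derrida, 1981).

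## 2 Postprocessing

The vocabulary has $n$ words, and distinct words may share a vector.

- **Generative model.** Given a unit discourse vector $c$, word $w$ is emitted with probability $p(w|c)\propto e^{c\cdot v(w)}$. Let $c,c'$ be the discourse vectors at two positions of a window, taken in random order. We assume only that $(c,c')$ is exchangeable, has uniform marginals on the sphere, and satisfies the slow-walk condition $\|c-c'\|\le\epsilon/\sqrt d$ of Arora et al. Put
$$p(w)=\mathbb E\,p(w|c),\quad p(w,w')=\mathbb E\,p(w|c)p(w'|c'),\quad \mathrm{PMI}(w,w')=\log\frac{p(w,w')}{p(w)p(w')}.$$
- **Constraint on the word vectors.** They lie in some ball of radius $\kappa\sqrt d$, where $\kappa\ge1$. Appendix A.3 allows rare exceptions.
- **Conventions.** We assume that $\eta=\kappa^4/d+\kappa^2\epsilon^2$ is below a small absolute constant. The symbols $O$ and $\Omega$ hide absolute constants. The letter $C$ denotes $e^{K\kappa^2}$, where $K$ is an absolute constant that may change from line to line.

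A *center* is a point $\mu$ of the ball. Given a center, put
$$x_w=\frac{v(w)-\mu}{\sqrt d},\qquad \Sigma=\frac1n\sum_wx_wx_w^\top .$$
For the uncentered vectors, put
$$\lambda=\frac1d\Big\|\sum_wp(w)v(w)v(w)^\top\Big\|_{\rm op},\qquad \mathrm{err}_0=\max_{w,w'}\Big|\mathrm{PMI}(w,w')-\frac{v(w)\cdot v(w')}d\Big|.$$

**Angular Asymmetry.** The first theorem measures how much asymmetry (1) tolerates.

**Theorem 2.1.**

*(a) Let $\mu=\sum_wp(w)v(w)$, $\rho(w)=\frac1n\sum_u(x_w\cdot x_u)^2$ and $\bar\rho=\frac1n\sum_w\rho(w)$. For all $w,w'$,*
$$|\mathrm{PMI}(w,w')-x_w\cdot x_{w'}|\le C\big(\rho(w)+\rho(w')+\bar\rho+\eta\big).$$
*Conversely, $\max_{w'}|\mathrm{PMI}(w,w')-x_w\cdot x_{w'}|\ge\rho(w)/C$ for every $w$.*

*(b) If $\|v(w)\|\le\kappa\sqrt d$ for all $w$, then*
$$\log(1+\lambda^2/2)\le\mathrm{err}_0\le C(\sqrt\lambda+\eta).$$
*Also, $\lambda$ is within a factor $C$ of $\sigma_{\max}(V)^2/(nd)$, where $V$ is the matrix of word vectors.*

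So for bounded $\kappa$ and $\eta\to0$, the law (1) holds uniformly if and only if $\sigma_{\max}(V)^2=o(nd)$. The smallest singular value plays no role. By (a), the centered error has exact order $\max_w\rho(w)$ whenever this is at least of order $\eta$. Since $\bar\rho\ge(\operatorname{tr}\Sigma)^2/d$, that is the case if $\operatorname{tr}\Sigma=\Omega(1)$ and $\epsilon^2=O(1/d)$.

Under (2) with $\|\tilde v(w)\|=O(\sqrt d)$, we have $\lambda=O((1+DA^2)/d)$ for large $n$. Part (b) therefore gives the theorem of Mu and Viswanath with a rate. It also shows that their limit must be read with $d\to\infty$ as well as $n\to\infty$. After centering, (a) gives error $O((1+DA^2)/d+\epsilon^2)$ for a mean of any size.

### 2.1 Algorithm

When $\lambda$ is not small, we remove directions. Algorithm 1 modifies the procedure of Mu and Viswanath by weighting the mean and replacing PCA with the co-occurrence covariance.

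> **Algorithm 1.** *Input:* vectors $v(w)$, probabilities $p(w,w')$, and an integer $1\le D<d$.
> 1. Set $\mu\leftarrow\sum_wp(w)v(w)$ and $M\leftarrow\sum_{w,w'}p(w,w')\,x_wx_{w'}^\top$.
> 2. Let $U$ be spanned by eigenvectors for the $D$ largest eigenvalues of $M$, and let $P$ be the orthogonal projection onto $U$.
> 3. *Output* $v'(w)\leftarrow(I-P)(v(w)-\mu)$.

For any center and any subspace $U$, write $x_w=a_w+b_w$, where $a_w=Px_w$ and $b_w=v'(w)/\sqrt d$. With $g$ a standard Gaussian vector in $U$, define
$$\bar Z(g)=\frac1n\sum_ue^{a_u\cdot g+\|b_u\|^2/2},\qquad \Phi_U(a,a')=\log\frac{\mathbb E[e^{(a+a')\cdot g}\bar Z^{-2}]}{\mathbb E[e^{a\cdot g}\bar Z^{-1}]\;\mathbb E[e^{a'\cdot g}\bar Z^{-1}]},$$
$$\mathrm{err}(U)=\max_{w,w'}\Big|\mathrm{PMI}(w,w')-\frac{v'(w)\cdot v'(w')}d-\Phi_U(a_w,a_{w'})\Big|.$$

**Theorem 2.2.** *The following hold for every vocabulary.*

*(a) Algorithm 1 gives $\mathrm{err}(U)\le C(1/D+\epsilon^2)$.*

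*(b) The unweighted mean and the top $D$ principal components give*
$$\mathrm{err}(U)\le C\big(\sqrt{\lambda_{D+1}(\Sigma)}+\eta\big)\le C(1/\sqrt D+\epsilon^2).$$

**Role of the Nulled Directions.** The kernel $\Phi_U$ is itself the PMI of a $D$-dimensional log-linear model, with vectors $a_w$ and biases $\|b_w\|^2/2$. It is $O(\kappa)$-Lipschitz on the relevant ball. So the nonlinear part of the PMI is carried by the nulled directions, and the processed vectors account for the rest through (1).

**Discussion.** The theorem covers (2) in the range $DA^2\asymp d$, where (1) can fail. With $\|\tilde v(w)\|=O(\sqrt d)$ and $n$ large, we have $\lambda_{D+1}(\Sigma)=O(1/d)$, so (b) gives error $O(d^{-1/2}+\epsilon^2)$.

### 2.2 A Threshold for Long Vectors

The factor $C$ matters when $\kappa$ grows. The next theorem gives the exact range in which the two laws survive.

**Theorem 2.3.** *Fix $\xi\in(0,1/2]$, let $\kappa$ be large in terms of $\xi$, and put $\tau=e^{-\xi^2\kappa^2/1000}$. Suppose $\|v(w)\|\le\kappa\sqrt d$ for all $w$, and take $\mu=0$.*

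*(a) If $\lambda\le e^{-(3/2+\xi)\kappa^2}$, then $\mathrm{err}_0=O(\kappa^2\tau+\eta)$.*

*(b) If $e^{(3/2+\xi)\kappa^2}\le D<d$, there are a $D$-dimensional subspace $U$ and an $O(\kappa)$-Lipschitz kernel $\Phi$ such that, for all $w,w'$,*
$$\mathrm{PMI}(w,w')=b_w\cdot b_{w'}+\Phi(a_w,a_{w'})+O(\kappa^2\tau+\eta).$$

## 3 Lower Bounds

Our lower bounds hold against a wider class of formulas than those above. A *$D$-approximation* is an expression
$$x_w^\top Bx_{w'}+h(w)+h'(w')+\Phi(Px_w,Px_{w'}).$$
The center, the matrix $B$, the biases $h,h'$, the rank-$D$ orthogonal projection $P$ and the kernel $\Phi$ are arbitrary. Its *error* is its largest deviation from the PMI. We call it $\Lambda$-Lipschitz if $\Phi$ is $\Lambda$-Lipschitz in each argument. Some such regularity is needed, because a generic projection of rank one separates all distinct word vectors.

**Theorem 3.1.** *Let $\epsilon^2\le1/d$ and $\Lambda>0$. In (a)–(c), a vocabulary with $\|v(w)\|\le\kappa\sqrt d$ and the stated property exists for every sufficiently large $d$.*

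*(a) For $\kappa\ge1$ and $D\ge C$: every $\Lambda$-Lipschitz $D$-approximation has error $\Omega\big(e^{2\kappa^2}/(\kappa^2D)\big)$.*

*(b) For $\kappa=2$ and large $D$: every $D$-approximation in which $P$ projects onto the top $D$ principal components has error $\Omega(1/\sqrt D)$.*

*In (c) and (d), let $\xi\in(0,1/2]$ and let $\kappa$ be large in terms of $\xi$.*

*(c) For $D\le e^{(3/2-\xi)\kappa^2}$: every $\Lambda$-Lipschitz $D$-approximation has error $\Omega(\xi^2\kappa^2)$.*

*(d) Let $d\ge N=\lceil e^{(3/2-\xi/2)\kappa^2}\rceil$. The vocabulary $\{\pm\kappa\sqrt d\,e_i:i\le N\}$ has $\lambda\le e^{-(3/2-\xi)\kappa^2}$ and $\mathrm{err}_0=\Omega(\xi^2\kappa^2)$.*

Thus both rates in Theorem 2.2 are optimal, an exponential dependence on $\kappa^2$ is necessary, and both exponents in Theorem 2.3 are exact.

As an illustration, suppose that $\sum_wp(w)v(w)v(w)^\top$ is a multiple of the identity, so that $\lambda\le\kappa^2/d$. Let $\epsilon^2\le1/d$ and fix a small $\zeta>0$. As $d\to\infty$, the law (1) holds whenever $\max_w\|v(w)\|^2\le(\frac23-\zeta)d\log d$. By (d) with $d=N$, it can fail at $(\frac23+\zeta)d\log d$.

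## 4 Conclusion

At the scale $\|v(w)\|=O(\sqrt d)$, the PMI law depends only on the top singular value, and its all-but-the-top form needs no condition on the directions of the vectors. For longer vectors, both laws break down at the exponent $3/2$. We have not determined the best constant in the exponent of $C$ in Theorem 2.2. Our results concern the model, and Algorithm 1 remains to be tested on trained embeddings.

# Appendix

## A Reduction to a Gaussian Discourse

Fix a center, so that $\|x_u\|\le2\kappa$ and $\|x_u-x_w\|\le2\kappa$. For $g\in\mathbb R^d$ put
$$Z(g)=\frac1n\sum_ue^{x_u\cdot g},\qquad L=\log Z,\qquad p_u(g)=\frac{e^{x_u\cdot g}}{nZ(g)}.$$
Then $p(u|c)=p_u(\sqrt d\,c)$, the function $L$ is convex, and
$$m:=\nabla L=\sum_up_ux_u,\qquad H:=\nabla^2L=\sum_up_ux_ux_u^\top-mm^\top.$$
Unless stated otherwise, $g$ has the standard Gaussian law $\gamma$. Put $p^*(w)=\mathbb Ep_w$ and $p^*(w,w')=\mathbb Ep_wp_{w'}$.

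**Lemma A.1.** *The ratios $p(w)/p^*(w)$ and $p(w,w')/p^*(w,w')$ are $1+O(\eta)$.*

### A.1 Proof of Lemma A.1

**Step 1: derivatives.** Let $f=p_{w_1}\cdots p_{w_k}$ with $k\le4$. Then $\nabla f=\sum_ufp_u\sum_i(x_{w_i}-x_u)$, and $fp_u$ is a product of the same kind with one more factor. Iterating, for $j\le4$ the tensor $\nabla^jf/f$ is a convex combination of tensors $y_1\otimes\dots\otimes y_j$ with $\|y_i\|\le R:=14\kappa$. In particular,
$$\|\nabla f\|\le Rf,\qquad\|\nabla^2f\|_{\rm op}\le R^2f,\qquad|\Delta f|\le R^2f,\qquad|\Delta^2f|\le R^4f.$$

**Step 2: spherical means.** Let $\phi_F(s)$ be the mean of $F$ on the sphere of radius $\sqrt{sd}$, and let $\phi=\phi_f$. We claim that $|\phi'|\le R^2\phi$ and $|\phi''|\le3R^4\phi$ for all $s>0$.

Let $T=e^{-2X/d}$ with $X$ standard exponential. Then $\sqrt T$ is distributed as the norm of a uniform point of the unit ball. Let $T'$ be an independent copy. The divergence theorem gives
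$$\phi'(s)=\tfrac12\mathbb E\,\phi_{\Delta f}(sT),\qquad\phi''(s)=\tfrac14\mathbb E[T\phi_{\Delta^2f}(sTT')].$$
If $s\le d/(4R^2)$, then $\phi(sT)\le\phi(s)e^{R\sqrt{sd}(1-\sqrt T)}\le\phi(s)e^{X/2}$. Hence $\mathbb E\phi(sT)\le2\phi(s)$ and $\mathbb E\phi(sTT')\le4\phi(s)$, and the claim follows. For larger $s$, direct differentiation gives
$$\frac{|\phi'|}\phi\le\frac{R\sqrt d}{2\sqrt s}\le R^2,\qquad\frac{|\phi''|}\phi\le\frac{R^2d}{4s}+\frac{R\sqrt d}{4s^{3/2}}\le3R^4.$$

**Step 3: the Gaussian mean.** We have $\mathbb Ef=\mathbb E\phi(Y)$, where $Y=\chi^2_d/d$ has mean one. By Step 2 and Taylor's theorem,
$$|\mathbb Ef/\phi(1)-1|\le\tfrac32R^4\,\mathbb E[(Y-1)^2e^{R^2|Y-1|}]=O(\kappa^4/d).$$
Here we used $\mathbb Ee^{\sqrt d|Y-1|/5}=O(1)$ and $R^2\le\sqrt d/10$, which holds because $\eta$ is small. This proves the lemma for $p(w)$, and for $p(w,w')$ when $c=c'$.

**Step 4: the walk.** Write $p(w|c')=e^sp(w|c)$ and $p(w'|c')=e^tp(w'|c)$. Then $|s|,|t|\le2\kappa\epsilon$, and
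$$\frac{p(w|c)p(w'|c')+p(w|c')p(w'|c)}{p(w|c)p(w'|c)+p(w|c')p(w'|c')}=\frac{\cosh\frac{s-t}2}{\cosh\frac{s+t}2}\in[e^{-2\kappa^2\epsilon^2},e^{2\kappa^2\epsilon^2}].$$
By exchangeability, the numerator has mean $2p(w,w')$ and the denominator has mean $2\,\mathbb E\,p(w|c)p(w'|c)$. ∎

### A.2 Tools

We use three standard facts.

- **(F1)** Under $N(z,I)$ conditioned on a convex set of positive measure, possibly $\mathbb R^d$, we have $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$. If $f$ is $r$-Lipschitz, then also $\mathbb Ee^{f-\mathbb Ef}\le e^{r^2/2}$ and $\Pr(f\ge\mathbb Ef+t)\le e^{-t^2/(2r^2)}$ for $t>0$. For Gaussians see Ledoux (2001). The conditioned law is a 1-Lipschitz image of $\gamma$ (Caffarelli, 2000).
- **(F2)** $\log\mathbb E_\nu e^f=\sup_{\nu'}\{\mathbb E_{\nu'}f-\mathrm{KL}(\nu'\|\nu)\}$.
- **(F3)** $W_2(\nu,\gamma)^2\le2\,\mathrm{KL}(\nu\|\gamma)$ (Talagrand, 1996).

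Call $F>0$ *tame* if $\log F$ is $O(\kappa)$-Lipschitz and $|\mathbb E\log F|=O(\kappa^2)$. By Jensen's inequality and (F1), a tame function has $1/C\le\mathbb EF\le C$. Tameness is preserved by products of boundedly many factors, by bounded real powers, and by shifts of the argument of size $O(\kappa)$.

Jensen's inequality gives $0\le\mathbb EL\le2\kappa^2$, so $Z$ and $np_u$ are tame. By Lemma A.1,
$$np(w),\quad np^*(w),\quad n^2p^*(w,w')\in[1/C,\,C]. \tag{3}$$

For $k\in\{1,2\}$, let $\psi_k(z)=-\log\mathbb EZ(g+z)^{-k}$. Lemma A.1 and the identity $\mathbb E[e^{z\cdot g}F(g)]=e^{\|z\|^2/2}\mathbb EF(g+z)$ give
$$\mathrm{PMI}(w,w')=x_w\cdot x_{w'}-\psi_2(x_w+x_{w'})+\psi_1(x_w)+\psi_1(x_{w'})+O(\eta). \tag{4}$$
Let $\pi_{k,z}$ be the probability density, with respect to $\gamma$, proportional to $e^{z\cdot g}Z^{-k}$. It is tame for $\|z\|\le4\kappa$. Differentiating and shifting back,
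$$\nabla\psi_k(z)=k\,\mathbb E[\pi_{k,z}m],\qquad\nabla^2\psi_k(z)=k\,\mathbb E[\pi_{k,z}H]-k^2\operatorname{Cov}_{\pi_{k,z}}(m). \tag{5}$$

Finally, let $\sigma^2=\mathbb E\|m\|^2\le4\kappa^2$. For $t\ge0$,
$$1\le\mathbb Ee^{-t(L-\mathbb EL)}\le e^{t^2\sigma^2/2},\qquad\text{and hence}\qquad|\psi_2(0)-2\psi_1(0)|\le2\sigma^2. \tag{6}$$
This bound for convex functions is known (Bobkov and Götze, 1999). Indeed, convexity gives $L(g)-L(g')\le m(g)\cdot(g-g')$. So (F3) gives $\mathbb EL-\mathbb E_\nu L\le\sigma\sqrt{2\,\mathrm{KL}(\nu\|\gamma)}$ for every $\nu$, and (F2) gives (6).

### A.3 Rare Long Vectors

Suppose some words lie outside the ball, with arbitrary vectors and total probability $\beta\le1/C$. Let $p^0$ be the model on the other $n_0$ words. For these words, $p(w|c)=(1-\beta(c))p^0(w|c)$, where $0\le\beta(c)\le1$ and $\mathbb E\beta(c)=\beta$.

Step 3 above and tameness give $\mathbb E\,p^0(w|c)^4\le C/n_0^4$. By Hölder's inequality and (3), both $p(w)/p^0(w)$ and $p(w,w')/p^0(w,w')$ lie in $[1-C\sqrt\beta,1]$. So our upper bounds for $p^0$ transfer to $p$, for words in the ball, with an extra error $C\sqrt\beta$.

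## B Proof of Theorem 2.1

Take $\mu=\sum_wp(w)v(w)$, and note that $\rho(w)=x_w^\top\Sigma x_w$.

**Step 1: $\sigma^2\le C(\bar\rho+\eta)$.** By Lemma A.1, $\mathbb Em=\sum_u(p^*(u)-p(u))x_u$ has norm at most $C\eta$. Since $0\preceq H\preceq\sum_up_ux_ux_u^\top$, (F1) and (3) give
$$\mathbb E\|m-\mathbb Em\|^2\le\mathbb E\|H\|_F^2\le\sum_{u,u'}p^*(u,u')(x_u\cdot x_{u'})^2\le C\bar\rho.$$

**Step 2: the gradient at zero.** By (6), $\operatorname{Var}\pi_{k,0}\le e^{8\sigma^2}-1\le C\sigma^2$. By (5) and Cauchy–Schwarz,
$$\|\nabla\psi_k(0)\|\le k\|\mathbb Em\|+k\sigma\sqrt{\operatorname{Var}\pi_{k,0}}\le C(\bar\rho+\eta).$$

**Step 3: the Hessian.** For $\|z\|\le4\kappa$ and any $y$, (5) and tameness give
$$|y^\top\nabla^2\psi_k(z)y|\le(k+k^2)\sum_u\mathbb E[\pi_{k,z}p_u](x_u\cdot y)^2\le C\,y^\top\Sigma y.$$
Thus $|\psi_k(z)-\psi_k(0)|\le C(\bar\rho+\eta+z^\top\Sigma z)$. For $z=x_w+x_{w'}$ we have $z^\top\Sigma z\le2\rho(w)+2\rho(w')$. Substituting into (4) and using (6) proves the upper bound in (a).

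**Step 4: the lower bound in (a).** Let $\delta$ be the largest error in row $w$. We have $\sum_up(u)e^{\mathrm{PMI}(w,u)}=1$ and $\sum_up(u)x_u=0$. Also $e^t\ge1+t+t^2/C$ for $|t|\le4\kappa^2$. By (3),
$$e^\delta\ge\sum_up(u)e^{x_w\cdot x_u}\ge1+\rho(w)/C.$$
Since $\rho(w)\le16\kappa^4$, this gives $\delta\ge\rho(w)/C$.

**Step 5: part (b).** Put $y_w=v(w)/\sqrt d$ and $S=\sum_wp(w)y_wy_w^\top$. Then $\|\mu\|^2/d\le\lambda$, and (3) gives $\Sigma\preceq C\sum_wp(w)x_wx_w^\top\preceq CS$. So $\rho(w)\le C\lambda\le C\sqrt\lambda$, and $|y_w\cdot y_{w'}-x_w\cdot x_{w'}|\le3\kappa\sqrt\lambda$. The upper bound follows from (a).

For the lower bound, the same normalization identity gives
$$e^{\mathrm{err}_0}\ge\sum_{w,w'}p(w)p(w')e^{y_w\cdot y_{w'}}=\sum_{j\ge0}\frac1{j!}\Big\|\sum_wp(w)y_w^{\otimes j}\Big\|^2\ge1+\frac{\|S\|_F^2}2\ge1+\frac{\lambda^2}2.$$
The comparison with $\sigma_{\max}(V)$ follows from (3). ∎

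## C Proof of Theorem 2.2

Let $M^*=\mathbb E\,mm^\top=\sum_{u,u'}p^*(u,u')x_ux_{u'}^\top$. For a unit vector $y$, put $\theta(y)=(y^\top M^*y)^{1/2}$. Let $\theta_U$ be the maximum of $\theta(y)$ over unit vectors $y\perp U$.

**Lemma C.1.** *For every center:*

1. *$\theta(y)^2\le C\,y^\top\Sigma y$ and $y^\top\Sigma y\le C\theta(y)$ for every unit vector $y$.*
2. *$\sum_j\sqrt{\lambda_j(M^*)}\le C$.*
3. *$\mathrm{err}(U)\le C(\theta_U+\eta)$ for every proper subspace $U$.*

### C.1 Proof of Lemma C.1

**Step 1: part 1.** Let $q=\sum_up^*(u)(y\cdot x_u)^2$, which is within a factor $C$ of $y^\top\Sigma y$. Gaussian integration by parts gives
$$0\le q-\theta(y)^2=\mathbb E\,y^\top Hy=\mathbb E[(y\cdot g)(y\cdot m)]\le\theta(y).$$
Both inequalities follow, since $\theta(y)\le2\kappa$.

**Step 2: part 2.** Define $T:L^2(\gamma)\to\mathbb R^d$ by $TF=\mathbb E[Fm]=\sum_ux_u\,\mathbb E[Fp_u]$. Then $TT^*=M^*$, so the sum in question is the nuclear norm of $T$. By the triangle inequality and tameness, this is at most $\sum_u\|x_u\|(\mathbb Ep_u^2)^{1/2}\le C$.

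**Step 3: projecting the argument.** By (5) and Cauchy–Schwarz, $|y\cdot\nabla\psi_k(z)|\le C\theta_U$ for unit $y\perp U$ and $\|z\|\le4\kappa$. Hence $|\psi_k(z)-\psi_k(Pz)|\le C\theta_U$.

**Step 4: identifying the kernel.** Put $\bar\psi_k(a)=-\log\mathbb E\bar Z(g+a)^{-k}$, an $O(\kappa)$-Lipschitz function. As in (4),
$$\Phi_U(a,a')=a\cdot a'-\bar\psi_2(a+a')+\bar\psi_1(a)+\bar\psi_1(a').$$
By (4) and Step 3, part 3 follows once we show $|\psi_k(a)-\bar\psi_k(a)|\le C\theta_U$ for $a\in U$ with $\|a\|\le4\kappa$. For $0\le t\le1$, let
$$Z_t=\frac1n\sum_u\exp\Big(a_u\cdot(g+a)+\sqrt t\,b_u\cdot g+\frac{1-t}2\|b_u\|^2\Big).$$
Then $Z_0=\bar Z(g+a)$ and $Z_1=Z(g+a)$. Let $r_u$ be the fraction of $Z_t$ contributed by word $u$, and put $m_t=\sum_ur_ub_u$. Both $Z_t$ and $nr_u$ are tame. Integration by parts gives
$$\mathbb E[(b_u\cdot g)Z_t^{-k}r_u]=\sqrt t\,\mathbb E\big[Z_t^{-k}r_u\big(\|b_u\|^2-(k+1)\,b_u\cdot m_t\big)\big].$$
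Therefore
$$\frac{d}{dt}\mathbb EZ_t^{-k}=-k\sum_u\mathbb E\Big[Z_t^{-k}r_u\Big(\frac{b_u\cdot g}{2\sqrt t}-\frac{\|b_u\|^2}2\Big)\Big]=\frac{k(k+1)}2\,\mathbb E[Z_t^{-k}\|m_t\|^2].$$
For unit $y\perp U$, Cauchy–Schwarz gives $(y\cdot m_t)^2\le(y^\top\Sigma y)\frac1n\sum_u(nr_u)^2$. By part 1 and tameness, the derivative lies in $[0,C\theta_U]$. Since $\mathbb EZ_t^{-k}\ge1/C$, the claim follows. ∎

### C.2 Proof of Theorem 2.2

For (a), Lemma A.1, (3) and part 1 give, for unit $y$,
$$|y^\top(M-M^*)y|\le C\eta\Big(\frac1n\sum_u|y\cdot x_u|\Big)^2\le C\eta\,\theta(y)\le\tfrac12\theta(y)^2+C\eta^2.$$
So $\frac12M^*-C\eta^2I\preceq M\preceq\frac32M^*+C\eta^2I$. For the subspace chosen by Algorithm 1, part 2 then gives
$$\theta_U^2\le2\lambda_{D+1}(M)+C\eta^2\le3\lambda_{D+1}(M^*)+C\eta^2\le C(D^{-2}+\eta^2).$$
For (b), part 1 gives $\theta_U^2\le C\lambda_{D+1}(\Sigma)$, and $\lambda_{D+1}(\Sigma)\le4\kappa^2/D$. In both cases apply part 3, noting that $\eta\le C(1/D+\epsilon^2)$. ∎

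## D Proof of Theorem 2.3

Here $\|x_u\|\le\kappa$. Fix $k\in\{1,2\}$, a vector $z$ with $\|z\|\le2\kappa$, and a unit vector $y$. Put $\mathcal A=\{u:|y\cdot x_u|>\tau\}$ and $p_{\mathcal A}=\sum_{u\in\mathcal A}p_u$.

The sets $K_\ell=\{L\le\ell\}$ are convex. Let $\gamma_{\ell,z}$ be $N(z,I)$ conditioned on $K_\ell$, with expectation $\mathbb E_{\ell,z}$. Define a distribution on words by $Q_\ell(u)=\mathbb E_{\ell,0}\,p_u$, setting $Q_\ell=0$ if $\gamma(K_\ell)=0$.

Draw $g$ from $\pi_{k,z}\,d\gamma$ and set $\ell=L(g)+X$, where $X$ is an independent exponential variable of rate $k$. The joint density of $(g,\ell)$ with respect to $d\gamma\,d\ell$ is proportional to $e^{z\cdot g-k\ell}\mathbf 1\{L(g)\le\ell\}$. So, given $\ell$, the law of $g$ is $\gamma_{\ell,z}$.

**Lemma D.1.** *If $Q_\ell(\mathcal A)\le e^{-(3/2+\xi/2)\kappa^2}$ with probability $1-O(\tau)$, then $|y\cdot\nabla\psi_k(z)|=O(\kappa\tau)$.*

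### D.1 Proof of Lemma D.1

By (5), $|y\cdot\nabla\psi_k(z)|\le2\tau+2\kappa\,\mathbb E[\pi_{k,z}p_{\mathcal A}]$. We may assume that $\mathcal A$ is nonempty. Let $f=\log\frac1n\sum_{u\in\mathcal A}e^{x_u\cdot g}$. It is $\kappa$-Lipschitz, and $p_{\mathcal A}=e^{f-L}$. We pass from $z$ to $0$ in two halves.

**Step 1: from $z$ to $z/2$.** By Cauchy–Schwarz and (F1),
$$\frac d{dt}\mathbb E_{\ell,tz}f=\operatorname{Cov}_{\ell,tz}(f,z\cdot g)\le\kappa\|z\|.$$
So $\mathbb E_{\ell,z}f\le\mathbb E_{\ell,z/2}f+\kappa^2$.

**Step 2: from $z/2$ to $0$.** By (F1),
$$\mathrm{KL}(\gamma_{\ell,z/2}\|\gamma_{\ell,0})=\int_0^{1/2}t\operatorname{Var}_{\ell,tz}(z\cdot g)\,dt\le\frac{\|z\|^2}8\le\frac{\kappa^2}2.$$
On $K_\ell$ we have $e^f\le e^\ell p_{\mathcal A}$. So (F2) and Step 1 give
$$\mathbb E_{\ell,z}f\le\ell+\log Q_\ell(\mathcal A)+\tfrac32\kappa^2.$$

**Step 3: concentration.** By (F1) applied given $\ell$, we have $f\le\mathbb E_{\ell,z}f+\kappa\sqrt{2\log(1/\tau)}$ except with probability $\tau$. Also $\ell-L=X\le\log(1/\tau)$ except with probability at most $\tau$. Thus, with probability $1-O(\tau)$,
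$$\log p_{\mathcal A}=f-L\le\kappa^2\Big(\frac{\xi^2}{1000}+\frac\xi{\sqrt{500}}-\frac\xi2\Big)\le\log\tau.$$
Since $p_{\mathcal A}\le1$, we get $\mathbb E[\pi_{k,z}p_{\mathcal A}]=O(\tau)$. ∎

### D.2 Proof of Theorem 2.3

**Part (a).** We first bound $\sigma$. Jensen's inequality gives $p^*(u)\ge e^{-\mathbb EL}/n$. Lemma A.1 gives $\sum_up^*(u)x_ux_u^\top\preceq2\lambda I$. By Cauchy–Schwarz,
$$\|m\|^2\le2\lambda\sum_u\frac{p_u^2}{p^*(u)}\le2\lambda e^G,\qquad G(g):=L(2g)-2L(g)+\mathbb EL.$$
Integration by parts gives $\frac d{dt}\mathbb EL(tg)=t\,\mathbb E\operatorname{tr}H(tg)\le t\kappa^2$, so $\mathbb EG\le\frac32\kappa^2$. The function $G$ is $4\kappa$-Lipschitz. Splitting at $G=(\frac32+\frac\xi2)\kappa^2$ and using (F1),
$$\sigma^2\le2e^{-\xi\kappa^2/2}+\kappa^2e^{-\xi^2\kappa^2/128}\le\tau^4.$$

By (6), $\gamma(L<\mathbb EL-\tau)\le e^{-1/(2\tau^2)}$. By Cauchy–Schwarz, this event has probability at most $Ce^{-1/(4\tau^2)}\le\tau$ under $\pi_{k,z}\,d\gamma$. Also $\Pr(X<2\tau)\le4\tau$. So $\ell\ge\mathbb EL+\tau$ with probability at least $1-5\tau$.

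For such $\ell$, (F1) and Chebyshev's inequality give $\gamma(K_\ell)\ge1-\sigma^2/\tau^2\ge1/2$. Therefore
$$Q_\ell(\mathcal A)\le2p^*(\mathcal A)\le4\lambda/\tau^2\le e^{-(3/2+\xi/2)\kappa^2}.$$
Lemma D.1 applies for every $y$, so $\|\nabla\psi_k\|=O(\kappa\tau)$ on the ball of radius $2\kappa$. Now (4) and (6) give (a).

**Part (b).** Tameness gives $\mathbb E[\pi_{k,z}e^{\pm L}]\le C$. So there is $\ell_0=O(\kappa^2)$, independent of $k$ and $z$, with $\Pr(|\ell|>\ell_0)\le\tau$. Put $Q=\int_{-\ell_0}^{\ell_0}Q_\ell\,d\ell$. Let $U$ be spanned by the top $D$ eigenvectors of $\sum_uQ(u)x_ux_u^\top$.

This matrix has trace at most $2\ell_0\kappa^2$. So $Q(\mathcal A)\le2\ell_0\kappa^2/(D\tau^2)$ whenever $y\perp U$. The density of $\ell$ is at most 2, because that of $X$ is. By Markov's inequality, with probability at least $1-2\tau$,
$$Q_\ell(\mathcal A)\le\frac{2Q(\mathcal A)}\tau\le\frac{4\ell_0\kappa^2}{D\tau^3}\le e^{-(3/2+\xi/2)\kappa^2}.$$
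Lemma D.1 now gives $|\psi_k(z)-\psi_k(Pz)|=O(\kappa^2\tau)$ for $\|z\|\le2\kappa$. By (4), the claim holds with
$$\Phi(a,a')=a\cdot a'-\psi_2(a+a')+\psi_1(a)+\psi_1(a').$$
By (5), this kernel is $O(\kappa)$-Lipschitz for $\|a\|,\|a'\|\le\kappa$. ∎

## E Proof of Theorem 3.1

We list vectors after division by $\sqrt d$, and compute $\psi_k$ with center $0$. The vocabularies in (a)–(c) consist of a *core*, repeated $J$ times, and finitely many *probes*, each used once.

As $J\to\infty$, the function $Z$ converges pointwise to that of the core and is eventually at least half of it. By dominated convergence, $\psi_k$ converges to that of the core. We take $d$ large, then choose the probes, and choose $J$ last. Then (4) holds on the probes with the core's $\psi_k$ and an arbitrarily small error, which we omit below.

Put $(\omega_{-1},\omega_0,\omega_1)=(1,-2,1)$. For (a) and (c), the core is $\{\pm\kappa e_i:i\le N\}$. Thus $Z(g)=\frac1N\sum_{i\le N}\cosh(\kappa g_i)$, and each $\psi_k$ is even. The probes form a symmetric $\delta$-net of the ball of radius $\kappa$ that contains $0$. We take $\delta$ as small as needed.

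For any $P$ of rank $D$, some $i\le N$ has $\|Pe_i\|^2\le D/N$. Choose a probe $y$ within $\delta$ of $\kappa(e_i-Pe_i)$, so that $\|Py\|\le\delta$. Sum the PMI minus the approximation over the pairs $(sy,ty)$, $s,t\in\{-1,0,1\}$, with weights $\omega_s\omega_t$. The bilinear terms, the biases and the $\psi_1$ terms cancel. The kernel contributes at most $32\Lambda\delta$. So the error is at least
$$\frac{\mathcal T(y)}{16}-2\Lambda\delta,\qquad\mathcal T(y):=2\psi_2(2y)-8\psi_2(y)+6\psi_2(0). \tag{7}$$

### E.1 Proof of (a)

Take $N=\lceil2\kappa^2D\rceil$. For $\|z\|\le2\kappa$, let $W=e^{-\kappa^2/2}Z(g+z)$ and $Y=W-1$. Then
$$\mathbb EY=F(z):=\frac1N\sum_{j\le N}(\cosh(\kappa z_j)-1)\le\frac CN.$$
The function $t\mapsto\operatorname{Var}\cosh(\kappa(g_1+t))$ is even, and its second derivative is bounded by $C$ for $|t|\le2\kappa$. By independence, $\mathbb EY^2=v_0/N+O(C/N^2)$, where $v_0\le C$ does not depend on $z$. Independence also gives $\mathbb EY^4\le C/N^2$.

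We have $W\ge e^{-\kappa^2/2}$ and $W^{-2}=1-2Y+3Y^2-Y^3(1+3W)/W^2$. Hence
$$\psi_2(z)=\kappa^2-3v_0/N+2F(z)+O(CN^{-3/2}),$$
and so
$$\mathcal T(y)=\frac2N\sum_{j\le N}\big(2\cosh(\kappa y_j)-2\big)^2+O(CN^{-3/2}).$$
We have $\kappa y_i\ge\kappa^2(1-D/N)-\kappa\delta\ge\kappa^2-3/4$, so the term $j=i$ contributes $\Omega(e^{2\kappa^2}/N)$. For $D\ge C$ this dominates the remainder, and (7) proves (a). ∎

### E.2 Proof of (b)

Let $\alpha=1/(2\sqrt D)$, and let $e_0,\dots,e_D$ be orthonormal. The core consists of all sums of one entry from each of the lists
$$(\alpha e_0+e_1,\ \alpha e_0-e_1,\ -\alpha e_0,\ -\alpha e_0)\qquad\text{and}\qquad(\pm e_j:2\le j\le D).$$
The probes are $0,\pm e_0,\pm e_1$. The mean is zero and $\Sigma$ is diagonal. As $J\to\infty$, its entries tend to $1/(4D)$ at $e_0$, to $1/2$ at $e_1$, and to $1/(D-1)$ at $e_2,\dots,e_D$. So PCA selects $e_1,\dots,e_D$, and $Pe_0=0$.

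The core's $Z$ is $e^{\alpha g_0}\cosh g_1+e^{-\alpha g_0}$ times a function of the other coordinates. Expanding in $\alpha$ gives, for $|s|,|t|\le1$,
$$\psi_2(se_0+te_1)=\psi_2(te_1)+2\alpha s\,\chi(t)+O(\alpha^2),$$
where
$$\chi(t)=\frac{\mathbb E\big[(1+\cosh(g_1+t))^{-2}\tanh^2\frac{g_1+t}2\big]}{\mathbb E\big[(1+\cosh(g_1+t))^{-2}\big]}.$$
Thus $\chi(t)$ is the mean of $\tanh^2(r/2)$ under the density on $r>0$ proportional to $\cosh(tr)e^{-r^2/2}(1+\cosh r)^{-2}$. Both $\cosh r$ and $\tanh^2(r/2)$ are strictly increasing there, so they are positively correlated. Hence $\chi(\pm1)-\chi(0)$ is a positive absolute constant.

Sum over the pairs $(se_0,te_1)$, with $s=\pm1$ and $t\in\{-1,0,1\}$, using weights $s\omega_t$. Every term of the approximation cancels, including the kernel, since $Pe_0=0$. The PMI contributes $-8\alpha(\chi(1)-\chi(0))+O(\alpha^2)$. So the error is $\Omega(\alpha)$. ∎

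### E.3 Proof of (c) and (d)

Take the core $\{\pm\kappa e_i:i\le N\}$ with $N=\lceil e^{(3/2-\xi/2)\kappa^2}\rceil$. Let $Z_-=\frac1N\sum_{2\le j\le N}\cosh(\kappa g_j)$, which is always at least $1/2$.

**Step 1: $\psi_2(0)\ge\kappa^2-O(\log\kappa)$.** The number of indices $2\le j\le N$ with $g_j\ge\kappa$ is binomial. Its mean is $\Omega(Ne^{-\kappa^2/2}/\kappa)$, which exceeds $e^{\kappa^2/2}$. By Chernoff's bound, it is at least half its mean except with probability $\exp(-e^{\kappa^2/2}/8)$. When it is, $Z_-=\Omega(e^{\kappa^2/2}/\kappa)$. Hence
$$\mathbb EZ^{-2}\le\mathbb EZ_-^{-2}=O(\kappa^2e^{-\kappa^2}).$$

**Step 2: upper bounds.** Jensen's inequality gives $\psi_2(z)\le2\log\mathbb EZ(g+z)$. So $\psi_2(0)\le\kappa^2$, and
$$\psi_2(\kappa e_1)\le\kappa^2+2\log\big(1+\cosh(\kappa^2)/N\big)\le\kappa^2+O(1).$$

**Step 3: $\psi_2(2\kappa e_1)\ge(1+\xi^2/32)\kappa^2-O(\log\kappa)$.** If $g_1\ge-\xi\kappa/4$, the first term alone gives $Z(g+2\kappa e_1)\ge\frac14e^{(1/2+\xi/4)\kappa^2}$. The opposite event has probability at most $e^{-\xi^2\kappa^2/32}$ and is independent of $Z_-$. Therefore
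$$\mathbb EZ(g+2\kappa e_1)^{-2}\le16e^{-(1+\xi/2)\kappa^2}+O(\kappa^2)\,e^{-(1+\xi^2/32)\kappa^2}.$$

**Step 4: conclusion.** In (c), $\|y-\kappa e_i\|\le\kappa e^{-\xi\kappa^2/4}+\delta\le1/\kappa$. Since $\psi_2$ is $2\kappa$-Lipschitz and symmetric in the first $N$ coordinates, Steps 1–3 give
$$\mathcal T(y)=\mathcal T(\kappa e_1)+O(1)\ge\xi^2\kappa^2/16-O(\log\kappa).$$
Now (7) proves (c).

In (d), the vocabulary is the core itself. By symmetry $p$ is uniform, so $\lambda=\kappa^2/N\le e^{-(3/2-\xi)\kappa^2}$. Apply (4) to the pairs $(\kappa e_1,\kappa e_1)$ and $(\kappa e_1,-\kappa e_1)$ and subtract. This gives
$$2\,\mathrm{err}_0\ge\psi_2(2\kappa e_1)-\psi_2(0)-O(\eta)\ge\xi^2\kappa^2/32-O(\log\kappa).\qquad∎$$
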